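# Deterministic Skylines with Imprecise Comparisons: One Relaxed Accuracy Is Harder than Sorting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the threshold model, a worker who compares two objects on one feature may answer arbitrarily when their values are close. Anagnostopoulos, Fazzone, and Vettraino measure the accuracy of a skyline in this model by a covering error $c$ and a succinctness error $s$, and give algorithms with $s=2$. We study how many comparisons a deterministic algorithm can save by relaxing this accuracy, for $n$ objects, $d$ features, and fixed integers $c\ge1$ and $s\ge3$.

For $3\le d\le\operatorname{polylog}n$ and $(c,s)\ne(1,3)$, the optimal worst-case cost is $n^{1+1/2^{s-1}}$ up to polylogarithmic factors. This is the cost of sorting with error $s$. The pair $(1,3)$ is a true exception. For every $\varepsilon>0$ it requires $\Omega(n^{19/15-\varepsilon})$ comparisons in some dimension $d=O_\varepsilon(\log n)$, although all dimensions can be sorted with error 3 using $O(dn^{5/4})$ comparisons. Our upper bound for this pair has exponent $4/3$. That exponent is tight when one feature is judged by workers and about $n^{1/3}$ others are given for free. The upper bounds count comparisons only, and use exponential internal computation.

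## CCS CONCEPTS

• **Theory of computation** → Oracles and decision trees; • **Information systems** → Crowdsourcing.

## KEYWORDS

Skyline; imprecise comparisons; tournaments; lower bounds

## 1 INTRODUCTION

An editor who must choose among thousands of photographs may care about sharpness, color, and composition. A natural shortlist is the *skyline*: the photographs that no other photograph beats on every feature. Such features rarely come with numerical scores, so they are assessed by asking people to compare pairs. People are reliable when the difference is large and unreliable when it is small. The *threshold model* of Ajtai et al. [2] captures this by allowing an arbitrary answer whenever two values differ by at most $\delta$.

The exact skyline cannot be recovered in this model. Anagnostopoulos, Fazzone, and Vettraino [4] therefore introduced two relaxations. An output is *$c$-covering* if every skyline point is matched, up to $c\delta$ in each feature, by some output point. It is *$s$-succinct* if no output point is beaten by more than $s\delta$ in all features. Their algorithm SortedDims sorts each dimension and achieves $(c,s)=(2,2)$ with $O(dn^{3/2})$ comparisons. Their algorithm SingleDim achieves $(1,2)$, with a cost that is quadratic in the worst case.

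Sorting becomes much cheaper as the permitted error grows: error $s$ costs $\Theta(n^{1+1/2^{s-1}})$ comparisons [2]. Sorting every dimension with error $s$ gives accuracy $(s,s)$. This leaves two questions. Can a skyline of that accuracy be found more cheaply than by sorting? And what is the price of keeping the covering error small, so that no good option is lost, while relaxing only succinctness? We show that, in the exponent of $n$, a small covering error is free except at a single pair of parameters.

**Contributions.** We prove the following bounds for deterministic algorithms and fixed integers $c\ge1$, $s\ge3$.

| Setting | Lower bound | Upper bound (Theorem 4.4) |
|---|---|---|
| $(c,s)\neq(1,3)$ | $\Omega(n^{1+1/2^{s-1}})$ for $d\ge3$ (Theorem 5.2) | $O(d^2n^{1+1/2^{s-1}}\log^4n)$ |
| $(c,s)=(1,3)$ | $\Omega(n^{19/15-\varepsilon})$ for $d\ge C_\varepsilon\log n$ (Theorem 5.4) | $O(d^2n^{4/3}\log^4n)$ |
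| $(c,s)=(1,3)$, all dimensions but one given for free | $\Omega(n^{4/3}/\log^{1/3}n)$ for $d\ge n^{1/3}\log^2n$ (Theorem 5.3) | $O(n^{4/3}\log^4n)$ |

For example, when $d$ is a sufficiently large multiple of $\log n$, accuracy $(2,3)$ has exponent $5/4$ and accuracy $(1,4)$ has exponent $9/8$, exactly as for sorting. Accuracy $(1,3)$ has exponent strictly above $5/4$. We do not determine its exact value in this regime.

## 2 RELATED WORK

The closest work is [4], which defines the problem. It states two lower bounds, with proofs omitted. The first is $\Omega(dn^{4/3})$ for $d\ge2\log_2n$. It names no accuracy parameters, and we read it as concerning the error 2 studied there. By Theorem 4.4, it does not extend to any pair in the first row of our table. The second concerns outputs that contain no dominated points, a requirement that we do not impose.

Ajtai et al. [2] treat one dimension. For maximum finding with error $s$ they prove the bounds $\Omega(n^{1+1/(2^s-1)})$ and $O(n^{1+1/(3\cdot2^{s-2}-1)})$. The skyline problem inherits the first of these, and we know of no stronger earlier lower bound for $s\ge3$. All our lower bounds exceed the second, so they cannot follow from the hardness of finding one maximum. Maximum finding with error 2 is the problem of finding a king in a tournament [13]; see [9] for recent progress. Randomized sorting and selection are studied in [1, 14].

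Skylines have also been studied with independent random errors [7, 8] and with an error-free crowd [5]. Lee et al. [11] consider inputs in which only some attributes need the crowd.

We borrow several ideas. The correspondence between errors and directed paths, the use of pivots with many wins and many losses, and the adversary that favors the element with fewer wins come from [2, 13]. Our sampling step is the counting argument behind Occam's razor [6]. It is used in a sample-and-infer loop similar to that of Kane et al. [10].

## 3 MODEL AND PROBLEM DEFINITION

### 3.1 The Skyline Problem

The input is a set $\mathcal U$ of $n$ points in $\mathbb R^d$, called *elements*, whose values are distinct in each dimension. An element $u$ *dominates* $v$ if $u_i>v_i$ for all $i$. The *skyline* is the set of undominated elements.

### 3.2 The Threshold-Error Model

We scale all thresholds to 1. A comparison names two elements and a dimension $i$. If $u$ is declared larger than $v$, we say that $u$ *beats* $v$ and record the arc $u\to_i v$. This answer is legal exactly when $u_i\ge v_i-1$. Our algorithms reuse stored answers and our adversaries repeat them, so we assume that no comparison is made twice.

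The recorded arcs are called *known*. We write $\operatorname{dist}_i(u,v)$ for the length of a shortest directed path of known arcs from $u$ to $v$ in dimension $i$. We drop $i$ when it is clear, and write $\operatorname{dist}_H$ for distance in a digraph $H$.

### 3.3 Basic Results on the Threshold Model

The following is a form of the path correspondence of [2].

**Lemma 3.1.** *Fix a dimension $i$ and any set of answers in it.*

*(a) If the answers are legal and $\operatorname{dist}_i(u,v)\le r$, then $u_i\ge v_i-r$.*

*(b) For every element $v$ and integer $K\ge1$, there are distinct values that make all the answers legal, make $v$ the largest element, and satisfy $v_i-u_i>r$ whenever $r\in\{0,\dots,K\}$ and $\operatorname{dist}_i(u,v)>r$.*

*Proof.* For (a), add the inequalities along the path. For (b), let $\eta=1/(K+2)$ and $v_i=0$. For $u\ne v$ set
$$u_i=-(1-\eta)\min\{\operatorname{dist}_i(u,v),K+1\}-\zeta_u,$$
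where the numbers $\zeta_u\in(0,\eta)$ make the values distinct. An arc $u\to_i w$ gives $\operatorname{dist}_i(u,v)\le\operatorname{dist}_i(w,v)+1$, and hence $u_i\ge w_i-1$. Finally, $(1-\eta)(r+1)>r$ for $r\le K$. ∎

We also use the Chernoff bounds [12], mostly in the following form. If $\xi$ is a sum of independent indicator variables, then
$$\Pr[\xi\ge R]\le2^{-R}\qquad\text{for }R\ge6\,\mathbb E\xi.\tag{1}$$

### 3.4 Skyline Under the Threshold Model

**Covering.** A set $\mathcal S\subseteq\mathcal U$ is *$c$-covering* if for every skyline element $t$, some $u\in\mathcal S$ has $u_i\ge t_i-c$ for all $i$.

**Succinctness.** The set is *$s$-succinct* if for every $u\in\mathcal S$ and every skyline element $t$, some $i$ has $u_i\ge t_i-s$.

**Cost.** A *$(c,s)$-algorithm* is a deterministic algorithm whose output has both properties, for all inputs and all legal answers. Its cost is its worst-case number of comparisons. Hidden constants may depend on $s$, and on $\varepsilon$ where it appears.

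**Given dimensions.** We also allow some dimensions to be *given*, meaning that their values are revealed at no cost. The others are *crowd* dimensions. The model of [4] has no given dimensions. Revealing values can only help an algorithm, so a lower bound proved with given dimensions also holds in that model.

## 4 ALGORITHMS

We first describe three procedures that work in a single dimension, and then the skyline algorithm. In Sections 4.1–4.3 we fix $s\ge2$ and let $D=\lceil n^{1/2^{s-1}}\rceil$.

### 4.1 Procedure Split

An *item* is either a known arc $(x,y)$ or a loop $(x,x)$. Its first entry is its *tail* and its second is its *head*.

A *hub* of a set $V$ is an element $a\in V$ that has been compared with all other elements of $V$. The hub is *over* $v$ if $a\to v$. It is *under* $v$ if $v\to a$ or $v=a$. A list of hubs partitions $V$ into *classes*: two elements share a class if the same hubs are over them.

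An item with both ends in a class $W$ is *settled* if some hub $a$ satisfies one of the following, with distances measured inside $V$:

- $a$ is over $W$, and the tail reaches $a$ in at most $s-1$ steps;
- $a$ is under $W$, and $a$ reaches the head in at most $s-1$ steps.

**Lemma 4.1.** *Let $|V|=z\le n$. Let $Z$ be a nonempty set of loops in $V$, or a set of at least $4zD$ known arcs in $V$. With $O(zD)$ comparisons one can find at most $8D$ hubs of $V$ such that every class contains at most $(1-8^{-s})|Z|$ unsettled items of $Z$.*

*Proof.* A *family of radius $r$ and width $w$* is a list of *tokens* $(a_j,I_j,R_j)$, $j=1,\dots,k$, with the following properties.

- The $a_j$ are elements of $V$, not necessarily distinct.
- The $I_j$ are pairwise disjoint subsets of $Z$, and so are the $R_j$. Each has at least $w$ items.
- Inside $V$, every tail in $I_j$ reaches $a_j$ in at most $r$ steps, and $a_j$ reaches every head in $R_j$ in at most $r$ steps.

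The *mass* of the family is $kw$. We build families of increasing radius that satisfy
$$k\le\max\{1,\,8zD^{1-2^r}\}.\tag{2}$$

*Starting from loops.* One token per loop gives radius 0 and mass $|Z|$.

*Starting from arcs.* Let $\kappa=|Z|/(4z)\ge D$ and $w=\lceil\kappa D/2\rceil$. While at least $|Z|/2$ arcs are unused, create a token as follows.

In the digraph of unused arcs, repeatedly discard the outgoing arcs of a vertex that has fewer than $\kappa$ of them, and do the same for incoming arcs. Fewer than $2z\kappa=|Z|/2$ arcs are discarded. A nonempty *core* remains, in which every tail has out-degree at least $\kappa$ and every head has in-degree at least $\kappa$.

Choose $D$ heads of the core, compare all their pairs, and let $a$ have the most wins. At least $D/2$ of these heads equal $a$ or lose to $a$, and at least $\kappa D/2$ core arcs enter them. Take $w$ of these arcs as $R$. At least $\kappa^2$ core arcs leave the core in-neighbors of $a$. Take $w$ of them as $I$. Create the token $(a,I,R)$ and mark $I\cup R$ as used.

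Each token uses between $w$ and $2w$ arcs. So we end with a family of radius 1, mass at least $|Z|/4$, and $k\le|Z|/w\le8z/D$. The cost is at most $kD^2\le8zD$.

*Increasing the radius.* Every tournament on $g$ vertices has a vertex whose closed in-neighborhood and closed out-neighborhood both have size at least $g/4$. Indeed, among any $h$ vertices one has a closed out-neighborhood of size more than $h/2$. So fewer than $g/2$ vertices fail the out-condition, and likewise for the in-condition.

Given a family of radius $r$, let $g=\min\{k,D^{2^r}\}$ and form $\lfloor k/g\rfloor$ disjoint groups of $g$ tokens. In each group compare all pairs of the elements $a_j$, deciding arbitrarily between tokens at the same element. Choose a token as in the previous paragraph. Its new set $I$ is the union of the sets $I_j$ over its closed in-neighborhood. Its new set $R$ is the union of the sets $R_j$ over its closed out-neighborhood.

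The chosen tokens form a family of radius $r+1$ and width $wg/4$. The mass falls by a factor of at most 8, and (2) is preserved. The cost is zero if $k=1$, and at most $kg\le8zD$ otherwise.

*The hubs.* At radius $s-1$, inequality (2) gives $k\le8D$, and the mass is at least $2\cdot8^{-s}|Z|$. Compare each $a_j$ with all of $V$, and fix a class $W$. If at least half of the tokens have their hub over $W$, take the union of their sets $I_j$. Otherwise take the union of the sets $R_j$ of the other tokens. This union has at least $8^{-s}|Z|$ items, and those with both ends in $W$ are settled. ∎

**Recursive splitting.** We apply Lemma 4.1 recursively to each class and its unsettled items, for as long as the hypothesis of the lemma holds. Since $|Z|\le n^2$, the depth is $O(\log n)$. The sets at one depth are disjoint, so the total cost is $O(nD\log n)$.

For each hub $a$ of each set $V$, keep a shortest-path tree into $a$ and a shortest-path tree out of $a$, both inside $V$. We call the union of these trees the *skeleton*. It has $O(nD\log n)$ arcs.

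### 4.2 Procedure Levels

**Lemma 4.2.** *With $O(nD\log n)$ comparisons one can partition $\mathcal U$ into linearly ordered* buckets, *label every element* high *or* low, *and find a digraph $H$ of $O(nD\log n)$ known arcs, such that:*

*(a) $\operatorname{dist}_H(u,v)\le2$ if $u$ is in a higher bucket than $v$;*

*(b) $\operatorname{dist}_H(u,v)\le s$ if $u$ and $v$ share a bucket, and $u$ is high or $v$ is low.*

*Proof.* Split recursively, starting with all $n$ loops, until every loop is settled. The buckets are the final classes, and $H$ is the skeleton.

Order the classes of each call lexicographically: at the first hub that distinguishes two classes, the class that the hub is under comes higher. The path through that hub proves (a).

Suppose that the loop at $v$ is settled in a class $W$. If a hub over $W$ settles it, then $v$ reaches all of $W$ within $s$ steps, and we label $v$ high. Otherwise all of $W$ reaches $v$ within $s$ steps, and we label $v$ low. The bucket of $v$ is contained in $W$, which proves (b). ∎

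Give an element of the $j$th lowest bucket the *level* $\ell(v)=2j$ if it is low, and $\ell(v)=2j+1$ if it is high. Then
$$\ell(u)\ge\ell(v)\quad\Longrightarrow\quad\operatorname{dist}_H(u,v)\le s.\tag{3}$$

### 4.3 Procedure Sparsify

This procedure replaces an arbitrarily large set of known arcs by short paths in a sparse digraph. It is the only place where the pair $(1,3)$ needs separate treatment.

**Lemma 4.3.** *Let $Z$ be any set of known arcs. With $O(L)$ further comparisons one can find a digraph $H$ of $O(L)$ known arcs such that every $(x,y)\in Z$ satisfies:*

*(a) $\operatorname{dist}_H(x,y)\le s$, when $s\ge4$ and $L=nD\log n$;*

*(b) $\operatorname{dist}_H(x,y)\le3$ or $\operatorname{dist}(y,x)\le2$, when $s=3$ and $L=nD\log n$;*

*(c) $\operatorname{dist}_H(x,y)\le3$, when $L=n^{4/3}\log n$.*

*Proof.* For (a) and (b), split recursively starting with $Z$. Put into $H$ the skeleton and the unsettled arcs that remain in the final classes. There are at most $4nD$ of the latter.

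For each hub $a$ of a set $V$, let $V^+$ be the set of elements that $a$ is under, and let $V^-=V\setminus V^+$. For each $v\in V$, add to $H$ one known arc from $v$ into $V^+$ and one known arc from $V^-$ into $v$, whenever such arcs exist. This adds $O(nD\log n)$ arcs in total.

Let $(x,y)\in Z$. If it is ever settled, the skeleton contains a path of length at most $s$ from $x$ to $y$. If it remains unsettled in a final class, it belongs to $H$. Otherwise some hub $a$ separates its ends, and there are two cases.

- If $x\in V^+$ and $y\in V^-$, then $x$ reaches $y$ through $a$ in at most two steps.
- If $x\in V^-$ and $y\in V^+$, then $y$ reaches $x$ through $a$ in at most two steps, which proves (b). Moreover, the arc $(x,y)$ shows that $H$ contains arcs $x\to y'$ with $y'\in V^+$ and $x'\to y$ with $x'\in V^-$. The walk $x,y',a,x',y$ has length at most 4, which proves (a).

For (c), let $g=\lceil n^{1/3}\rceil$ and partition $\mathcal U$ into at most $g$ groups of size at most $g^2$. Apply Lemma 4.2 with $s=2$ to each group, and put the resulting digraphs into $H$. The cost and the number of arcs are $O(ng\log n)$. For every element $x$ and every group, also keep an arc of $Z$ from $x$ into that group whose head has the highest level, if there is one. This adds at most $ng$ arcs. If $(x,y)\in Z$, the arc kept for $x$ and the group of $y$ has a head that reaches $y$ within two steps, by (3). ∎

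### 4.4 Algorithm SampledChains

**Theorem 4.4.** *Fix integers $c\ge1$ and $s\ge3$. With $d\geq1$ crowd dimensions and any number of additional given dimensions, there is a $(c,s)$-algorithm of cost*
$$O(d^2n^{1+1/2^{s-1}}\log^4n)\ \text{ if }(c,s)\ne(1,3),\qquad O(d^2n^{4/3}\log^4n)\ \text{ if }(c,s)=(1,3).$$

The algorithm first runs Levels in every crowd dimension. The following notions always refer to the currently known arcs.

A *link* is a pair $(u,v)$ with $\operatorname{dist}_i(u,v)>s$ in every crowd dimension and $u_i<v_i$ in every given dimension. Links can disappear but never appear. By (3), levels strictly increase along a link in every crowd dimension, so the links form an acyclic digraph.

An element is *safe* if no link leaves it. An element $x$ is *covered* if some safe $y$ has $\operatorname{dist}_i(y,x)\le c$ in every crowd dimension and $y_i\ge x_i$ in every given dimension. Safe elements cover themselves. An uncovered element is *active*.

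A *chain* of $x$ is a path $(x,t)$ or $(x,t,u)$ of one or two links. It is *complete* if it has two links or if $t$ is safe. Its *target* is a fixed safe element that is reachable from its last element by zero or more links.

We use version (a) of Sparsify if $s\ge4$, version (b) if $s=3$ and $c\ge2$, and version (c) if $(c,s)=(1,3)$. Let $L$ be the parameter of that version. Let $M=O(L)$ be an integer that exceeds by at least $2n$ the total number of arcs that Levels and Sparsify can return.

An *explanation* is any tuple $(F,H_1,\dots,H_d)$, where $F\subseteq\mathcal U$ and each $H_i$ is a digraph on $\mathcal U$ with at most $M$ arcs. It *hits* a chain of $x$ if $x\in F$, or if some link $(u,v)$ of the chain has $\operatorname{dist}_{H_i}(u,v)\le s$ for some $i$. There are at most $2^b$ explanations, where $b=n+2dM\log_2n$.

Let $\mu$ be the distribution that picks a uniform active element and then a uniform complete chain of it. A set of complete chains is a *sample* if every explanation that hits all of them hits a set of chains of $\mu$-measure more than $1/2$.

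A sample of size at most $b+1$ can be found without comparisons. Start with all explanations that hit measure at most $1/2$. By averaging, some chain is missed by at least half of them. Select that chain, discard the explanations that miss it, and repeat until none remain. This step takes exponential time.

```
Algorithm 1: SampledChains
1  run Levels in every crowd dimension
2  while some element is active do
3      choose a sample of at most b+1 complete chains
4      for each sampled chain, with first element x and target y, do
5          compare x with y in every crowd dimension
6      for each crowd dimension i do
7          Z_i ← the pairs (x,y) of line 5 in which x won in dimension i
8          run Sparsify on Z_i
9  return the safe elements
```

**Lemma 4.5.** *At the end of an iteration, all sampled chains are hit by an explanation in which $F$ is the set of covered elements and each $H_i$ consists of known arcs of dimension $i$.*

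*Proof.* Let $H_i$ contain the digraphs returned by Levels and by the current call of Sparsify. For every element, add an outgoing arc of $Z_i$ whose head has the highest level, and an incoming arc of $Z_i$ whose tail has the lowest level, when these exist. Then $H_i$ has at most $M$ arcs.

Take a sampled chain of $x$ with target $y$, and suppose $x\notin F$. The element $y$ is safe, and it exceeds $x$ in all given dimensions. Hence some crowd dimension $i$ has $\operatorname{dist}_i(y,x)>c$. In particular, $(x,y)\in Z_i$.

If the chain has one link, that link is $(x,y)$, and Lemma 4.3 gives $\operatorname{dist}_{H_i}(x,y)\le s$. The second alternative of version (b) is excluded, because that version is used only when $c\ge2$.

Otherwise the chain is $(x,t,u)$, and in dimension $i$ we have $\ell(x)<\ell(t)<\ell(u)\le\ell(y)$. There are two cases.

- The bucket of $y$ is higher than that of $t$. Then $H_i$ contains an arc $x\to y'$ with $y'$ in a higher bucket than $t$. Lemma 4.2(a) gives $\operatorname{dist}_{H_i}(x,t)\le3$.
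- The elements $t$ and $y$ share a bucket. A bucket has only two levels, so $\ell(u)=\ell(y)$, which forces $u=y$. Also $t$ is low, so $x$ lies in a lower bucket. Then $H_i$ contains an arc $x'\to y$ with $x'$ in a lower bucket than $t$. Lemma 4.2(a) gives $\operatorname{dist}_{H_i}(t,u)\le3$.

In both cases the chain is hit, since $s\ge3$. ∎

*Proof of Theorem 4.4.* By Lemma 3.1(a), the safe elements form an $s$-succinct set, and this set is $c$-covering once no element is active.

Let $A$ be the set of active elements, and let $\nu(x)\in[1,n^2]$ be the number of chains of $x\in A$. Every incomplete chain extends to its own complete chain, so at least half of the chains of $x$ are complete. Define
$$\Phi=\sum_{x\in A}\bigl(1+\ln\nu(x)\bigr).$$

Consider one iteration, with $A$ and the chains as they are at its start. Let $f(x)$ be the fraction of the complete chains of $x$ that the explanation of Lemma 4.5 hits. By the definition of a sample, $\sum_{x\in A}f(x)>|A|/2$.

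If $x$ becomes covered, its term in $\Phi$ falls by at least 1. Otherwise every hit chain of $x$ has lost a link, so its term falls by at least $-\ln(1-f(x)/2)\ge f(x)/2$. Thus $\Phi$ falls by at least
$$\frac{|A|}{4}\ge\frac{\Phi}{4(1+2\ln n)}.$$
Initially $\Phi=O(n\log n)$, and $\Phi\ge1$ while an element is active. So there are $O(\log^2n)$ iterations. Each costs $d(b+1)+O(dL)=O(d^2L\log n)$ comparisons, and the total is $O(d^2L\log^3n)$. ∎

## 5 LOWER BOUNDS

In this section dimension 1 is the only crowd dimension, and dimensions $2,\dots,d$ are given. The bounds therefore also hold when all $d$ dimensions must be queried.

We take $n=2N$ with $N$ large; for odd $n$, add a dummy element far below all the others. We write $\mathcal U=X\cup T$ with $|X|=|T|=N$. The final digraph of answers is $G$, and its number of arcs is $m$.

### 5.1 Instances from Bipartite Graphs

Let $B$ be a bipartite graph between $X$ and $T$. The words *edge* and *neighbor* will refer to $B$, and the words *arc* and *path* to $G$. A *rectangle* is a set $X'\times T'$ with $X'\subseteq X$ and $T'\subseteq T$.

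**Lemma 5.1.** *Suppose that the non-edges of $B$ are a union of $r$ rectangles, and that $d\ge r+3$. The given dimensions can be fixed so that the following holds whenever a $(c,s)$-algorithm stops, whatever answers it received. If $x\in X$ has no neighbor $t$ with $\operatorname{dist}(t,x)\le c$, then $\operatorname{dist}(x,t)\le s$ for every neighbor $t$ of $x$.*

*Proof.* Let $K=\max\{c,s\}$. In every given dimension we place consecutive values $K+1$ apart. Two dimensions put $T$ above $X$ and order $X$ in opposite ways. Each rectangle $X'\times T'$ gets one dimension, ordered from top to bottom as
$$T\setminus T',\quad X',\quad T',\quad X\setminus X'.$$
Any further dimensions repeat one of these. Every neighbor of $x$ now exceeds $x$ by more than $K$ in all given dimensions. Every other element $u\ne x$ is below $x$ by more than $K$ in some given dimension.

Suppose that no neighbor $t$ has $\operatorname{dist}(t,x)\le c$. Choose the values of dimension 1 by Lemma 3.1(b) with $v=x$. Then $x$ is in the skyline, and no other element is within $c$ of it or above it in all dimensions. So the output contains $x$.

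Suppose also that some neighbor $t$ has $\operatorname{dist}(x,t)>s$. Choose the values with $v=t$ instead. The algorithm sees the same answers and again outputs $x$. But now $t$ is in the skyline and exceeds $x$ by more than $s$ in every dimension, a contradiction. ∎

### 5.2 A Bound for Every Covering Error

**Theorem 5.2.** *For fixed integers $c\ge1$ and $s\ge3$, and every $d\ge3$, every $(c,s)$-algorithm has cost $\Omega(n^{1+1/2^{s-1}})$.*

*Proof.* Let $B$ be complete, so that $r=0$. The adversary uses three rules, breaking ties arbitrarily.

- An element of $X$ always beats an element of $T$.
- Within $T$, the element with fewer wins so far wins.
- Within $X$, the element with fewer losses so far loses.

No path leads from $T$ to $X$. By Lemma 5.1, $\operatorname{dist}(x,t)\le s$ for all $x\in X$ and $t\in T$.

Let $D=\lceil m/N\rceil$ and $\rho_j=(3sD)^{2^j-1}$. We construct sets $T=T_0\supseteq\dots\supseteq T_{s-1}$ such that every element of $T$ reaches at most $\rho_j$ elements of $T_j$ within $j$ steps. This is clear for $j=0$.

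Given $T_j$, call an element of $T$ *strong* if it ends with at least $h=2sD\rho_j$ wins. There are at most $N/(2s\rho_j)$ strong elements. Obtain $T_{j+1}$ by deleting from $T_j$ everything that they reach within $j$ steps. This deletes at most $N/(2s)$ elements. An element of $T$ can beat a non-strong element only in one of its first $h$ wins. Hence it reaches at most $1+h\rho_j\le\rho_{j+1}$ elements of $T_{j+1}$ within $j+1$ steps.

The set $T^*=T_{s-1}$ has at least $N/2$ elements. By symmetry, there is a set $X^*\subseteq X$ of at least $N/2$ elements such that, for $j\le s-1$, every element of $X$ is reached within $j$ steps from at most $\rho_j$ elements of $X^*$.

A path from $X^*$ to $T^*$ contains exactly one arc from $X$ to $T$. Counting pairs of endpoints by that arc and its position gives
$$\frac{N^2}{4}\le m\sum_{j=0}^{s-1}\rho_j\rho_{s-1-j}\le sND\,(3sD)^{2^{s-1}-1},$$
because $2^j+2^{s-1-j}\le2^{s-1}+1$. Therefore $D=\Omega(N^{1/2^{s-1}})$. ∎

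### 5.3 An Adversary for Accuracy (1,3)

When $c=1$, an element $x\in X$ may lose to all its non-neighbors and still be forced into the output. We exploit this with a sparse graph $B$.

Fix an integer $\Delta$. An element is *busy* once it has completed $\Delta$ comparisons. The adversary follows three rules, and answers arbitrarily when none applies.

1. Within $T$, a busy element loses to a non-busy one.
2. Within $X$, a busy element beats a non-busy one.
3. An element $x\in X$ beats $t\in T$ exactly when $t$ is a neighbor of $x$ and $x$ is not busy.

An element is *quiet* if it is not busy at the end. Let $\operatorname{In}(u)$ be the set of quiet elements of $X$ that beat $u$. Let $\operatorname{Out}(v)$ be the set of quiet elements of $T$ that $v$ beats.

Suppose that a $(1,3)$-algorithm stops with $m\le N\Delta/32$. Then the following facts hold.

- **(F1)** At most $2m/\Delta\le N/16$ elements are not quiet.
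- **(F2)** $|\operatorname{Out}(v)|\le\Delta$ for every $v$, by rules 1 and 3.
- **(F3)** $|\operatorname{In}(u)|\le\Delta$ for $u\in X$, by rule 2. For $u\in T$, the set $\operatorname{In}(u)$ consists of neighbors of $u$, by rule 3.
- **(F4)** Every edge $(x,t)$ with $x$ quiet has $\operatorname{dist}(x,t)\le3$. Indeed, a quiet $x$ never loses to a neighbor, so Lemma 5.1 applies.

### 5.4 Many Given Dimensions

**Theorem 5.3.** *If $d\ge n^{1/3}\log^2n$, every $(1,3)$-algorithm has cost $\Omega(n^{4/3}/\log^{1/3}n)$, even when all dimensions but one are given.*

*Proof.* Let $\Delta=\lfloor(N/\ln 2N)^{1/3}\rfloor$ and $q=\Delta\ln2N$, so that $q\Delta^2\le N$. For a digraph $G$ on $\mathcal U$, let $Q(G)$ be the set of pairs $(x,t)\in X\times T$ such that both ends have degree less than $\Delta$ in $G$ and $\operatorname{dist}_G(x,t)>3$.

Include each edge in $B$ independently with probability $q/N$. There are at most $(2N)^{N\Delta/16}=e^{Nq/16}$ digraphs with at most $N\Delta/32$ arcs. If $|Q(G)|\ge N^2/2$, then $B$ avoids $Q(G)$ with probability at most $e^{-Nq/2}$. So we can fix a graph $B$ that meets all these sets $Q(G)$ and has maximum degree at most $2q$.

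We cover its non-edges by random rectangles, as in [3]. Put each $x$ into $X'$ with probability $1/(2q)$, and let $T'$ be the set of elements of $T$ with no neighbor in $X'$. This rectangle contains no edge, and it contains any given non-edge with probability at least $1/(8q)$. Hence $O(q\log N)=O(n^{1/3}\log^{5/3}n)$ rectangles suffice, and Lemma 5.1 applies.

Run the adversary and suppose that $m\le N\Delta/32$. By (F2) and (F3), the numbers of quiet pairs $(x,t)$ joined by paths of length 1, 2, and 3 are at most $m$, $m\Delta$, and $2mq\Delta$. Their sum is at most $4mq\Delta\le N^2/8$. By (F1), $|Q(G)|\ge N^2/2$. So $Q(G)$ contains an edge, contradicting (F4). ∎

### 5.5 Logarithmic Dimension

Theorem 5.3 uses so many dimensions that sorting them all would cost more than its lower bound. To separate skylines from sorting in the model of [4], we need far fewer.

**Theorem 5.4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for $d\ge C_\varepsilon\log n$, every $(1,3)$-algorithm has cost $\Omega(n^{19/15-\varepsilon})$.*

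The graph $B$ now has a description of $O(N\log N)$ bits, so a union bound over all digraphs $G$ is no longer available. Instead, we extract from $G$ a sketch of $o(N)$ bits that still predicts too much about $B$.

We may assume $\varepsilon<1/30$. Set
$$\Delta=\lfloor N^{4/15-\varepsilon}\rfloor.$$
Two sets of pairs $P\subseteq X\times X$ and $P'\subseteq X\times[3N]$ define the sets
$$K_j=\{x:(x,u)\in P\text{ and }(u,j)\in P'\text{ for some }u\},\qquad j\in[3N].$$
We call $(P,P')$ a *sketch* if $|P|,|P'|\le N^{1-\varepsilon/2}$ and $\sum_j|K_j|^4\le N\Delta^4$. There are $2^{o(N)}$ sketches.

**Lemma 5.5.** *There are a number $q\in[N^{7/15},2N^{7/15}]$ and a graph $B$, whose non-edges are a union of $O_\varepsilon(\log N)$ rectangles, with the following properties.*

*(P1) All degrees lie in $[q/2,2q]$.*

*(P2) Let $W$ be a set of at most $2\Delta$ elements on one side. The number of edges between $W$ and the elements that have at least two neighbors in $W$ is $O(qN^{-\varepsilon})$.*

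*(P3) For every sketch, fewer than $N/32$ elements of $T$ have four or more neighbors in a single set $K_j$.*

*Proof.* Let $\alpha=\lceil72/\varepsilon\rceil$. Choose an integer $k$ such that $p=(1-1/\alpha)^k$ gives $q=pN$ in the stated range. Then $k\le\alpha\ln N$.

Assign each element an independent uniform word in $[\alpha]^k$. Join $x$ and $t$ if their words differ in every position. The non-edges are a union of $\alpha k$ rectangles, one for each position and symbol. Each degree is binomial with mean $q$, so (P1) holds with probability $1-o(1)$.

Call a side *good* if any two of its words agree in at most $6\ln N$ positions. By (1), both sides are good with probability $1-o(1)$. Condition on the words of one good side. The words of the other side remain independent and uniform.

Take $j\le4$ distinct elements of the conditioned side, and let $c_h$ be the number of distinct symbols that they have in position $h$. They form at most six pairs, so $\sum_hc_h\ge jk-36\ln N$. A given element of the other side is adjacent to all of them with probability
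$$\prod_h\Bigl(1-\frac{c_h}{\alpha}\Bigr)\le\Bigl(1-\frac1\alpha\Bigr)^{\sum_hc_h}\le p^jN^{72/\alpha}\le p^jN^{\varepsilon}.\tag{4}$$

*Property (P2).* Let $W$ be a set of $w$ elements of the conditioned side, and let $j\in\{2,4\}$. By (1) and (4), except with probability $N^{-3w}$, the number of elements with at least $j$ neighbors in $W$ is at most
$$\max\{6N^{1+\varepsilon}(wp)^j,\ 3w\log_2N\}.$$
By a union bound, with probability $1-o(1)$ this holds for all nonempty $W$ on either side. We have $p=O(N^{-8/15})$ and $\Delta p=O(N^{-4/15-\varepsilon})$, so there are three consequences.

- Any two elements of one side have $O(\log N)$ common neighbors.
- If $|W|\le2\Delta$, then $O(qN^{-\varepsilon})$ elements have at least two neighbors in $W$.
- If $|W|\le2\Delta$, then $O(\Delta\log N)$ elements have at least four neighbors in $W$.

Elements with two or three neighbors in $W$ therefore contribute $O(qN^{-\varepsilon})$ edges. For an element $v$ with at least four, let $e_v$ be its number of neighbors in $W$. Counting common neighbors of pairs in $W$ gives $\sum_ve_v^2=O(\Delta^2\log N)$. By the Cauchy–Schwarz inequality,
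$$\sum_ve_v=O(\Delta^{3/2}\log N)=O(qN^{-\varepsilon}).$$

*Property (P3).* Condition on a good side $X$ and fix a sketch. By (4), an element of $T$ has four neighbors in a single $K_j$ with probability at most
$$N^\varepsilon p^4\sum_j|K_j|^4\le N^{1+\varepsilon}(\Delta p)^4=o(1).$$
These events are independent for different elements of $T$. By (1), the sketch violates (P3) with probability at most $2^{-N/32}$. A union bound over the $2^{o(N)}$ sketches completes the proof. ∎

*Proof of Theorem 5.4.* Fix $B$ as in Lemma 5.5, run the adversary of Section 5.3, and suppose that $m\le N\Delta/32$. By (P1) and (F1), at least $Nq/2-Nq/8=3Nq/8$ edges $(x,t)$ have two quiet ends. For each of them fix a shortest path from $x$ to $t$. By (F4) it has length at most 3.

Partition the arcs entering each element into as few *bundles* of at most $\Delta$ arcs as possible. There are at most $2N+m/\Delta\le3N$ bundles, which we number from 1.

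*Step 1: most paths have one particular form.* We discard an edge $(x,t)$ if its path is of one of the following types.

1. A single arc. There are at most $m$ such edges.
2. $x\to v\to t$ with $v\in T$. Then $x$ has the two neighbors $v,t$ in $\{v\}\cup\operatorname{Out}(v)$.
3. $x\to v\to t$ with $v\in X$. Then $t$ has the two neighbors $v,x$ in $\{v\}\cup\operatorname{In}(v)$.
4. $x\to u\to v\to t$ with $u\in T$. Let $W$ consist of $\operatorname{Out}(v)$ and the tails in $T$ of the bundle containing $u\to v$. Then $x$ has the two neighbors $u,t$ in $W$.
5. $x\to u\to v\to t$ with $u\in X$, where $t$ has at least two neighbors in $\operatorname{In}(u)$.

In types 2–4 we used rule 3, by which every arc from $X$ to $T$ is an edge. Types 2–5 involve $O(N)$ sets in total. Each lies on one side and has size at most $2\Delta$, by (F2) and (F3). Every discarded edge of these types is counted by (P2) for one of the sets. So only $m+O(N^{1-\varepsilon}q)=o(Nq)$ edges are discarded.

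At least $Nq/3$ edges remain, and we call them *regular*. The path of a regular edge is $x\to u\to v\to t$, where $u\in X$ and $x$ is the only neighbor of $t$ in $\operatorname{In}(u)$. Call $u$ the *relay* of the edge, and assign the edge to the bundle containing $u\to v$. The regular edges at a fixed $t$ have distinct relays.

*Step 2: many elements of $T$ use few bundles.* For $t\in T$, let $f(t)$ be the number of bundles assigned to the regular edges at $t$. A bundle with head $v$ is counted only for $t\in\operatorname{Out}(v)$, so $\sum_tf(t)\le3N\Delta$.

Call $t$ *rich* if $f(t)\le96\Delta$ and $t$ has at least $q/8$ regular edges. At most $N/32$ elements violate the first condition, and they carry at most $Nq/16$ edges. Those that violate the second carry at most $Nq/8$ regular edges. Hence the number of rich elements is at least
$$\frac{Nq\,(1/3-3/16)}{2q}\ge\frac N{16}.$$

Let $h=\lfloor q/(1536\Delta)\rfloor=\Theta(N^{3/15+\varepsilon})$. At a rich $t$, divide the regular edges of each bundle into *blocks* of exactly $h$ edges, ignoring remainders. At most $96\Delta h\le q/16$ edges are ignored, so $t$ has at least $\Delta$ blocks.

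*Step 3: extracting a sketch.* The graphs $B$ and $G$ are now fixed. Mark each element of $X$ independently with probability $\sigma=N^{-4/15}$. Call a rich $t$ *caught* if one of its blocks has at least four marked relays.

Since $h\sigma=o(1)$, a given block has four marked relays with probability at least
$$\binom h4\sigma^4(1-\sigma)^h=\Omega(N^{-4/15+4\varepsilon}).$$
The blocks of $t$ have disjoint sets of relays. So $t$ fails to be caught with probability at most $\exp(-\Omega(N^{3\varepsilon}))$. With probability $1-o(1)$, every rich element is caught.

Define
$$P=\{(x,u):u\text{ is marked and }x\in\operatorname{In}(u)\},$$
$$P'=\{(u,j):u\text{ is marked and is a tail in bundle }j\}.$$
Each set has expected size at most $\sigma m\le N^{1-\varepsilon}$.

Let $\xi_j$ be the number of marked tails in bundle $j$. It is binomial with some mean $\theta\le\Delta\sigma\le N^{-\varepsilon}$, so
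$$\mathbb E\,\xi_j^4\le\theta+7\theta^2+6\theta^3+\theta^4\le15N^{-\varepsilon}.$$
By (F3), $|K_j|\le\Delta\xi_j$. Therefore $\mathbb E\sum_j|K_j|^4\le45N^{1-\varepsilon}\Delta^4$. By Markov's inequality, $(P,P')$ is a sketch with probability $1-o(1)$.

Fix a marking for which $(P,P')$ is a sketch and every rich element is caught. If $t$ is caught by a block of bundle $j$, the four edges with marked relays give four distinct neighbors of $t$ in $K_j$. This holds for at least $N/16$ elements $t$, contradicting (P3). We conclude that $m>N\Delta/32=\Omega(n^{19/15-\varepsilon})$. ∎

For $\varepsilon<1/60$ and $d=\lceil C_\varepsilon\log n\rceil$, this bound exceeds by a polynomial factor the $O(dn^{5/4})$ comparisons that suffice to sort every dimension with error 3 [2].

## 6 CONCLUSION AND FUTURE WORK

For deterministic algorithms, fixed integers $c\ge1$ and $s\ge3$, and $3\le d\le\operatorname{polylog}n$, we determined the cost of a $(c,s)$-skyline up to polylogarithmic factors whenever $(c,s)\ne(1,3)$. It equals the cost of sorting with error $s$, whatever the covering error. The pair $(1,3)$ is polynomially harder once $d$ is a large enough multiple of $\log n$.

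Three questions remain open. First, in logarithmic dimension we place the exponent of $(1,3)$ only between $19/15-\varepsilon$ and $4/3$, and we do not know whether it exceeds $5/4$ in any fixed dimension. Second, our upper bounds are quadratic in $d$, while our lower bounds count the comparisons of a single dimension. Third, it would be useful to choose the samples of SampledChains deterministically in polynomial time.
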